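# On disentangling strongly faithful Gaussian causal models from one observation per individual

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each individual follows a linear Gaussian causal model with its own graph, coefficients, intercepts and error variances, and is observed once. The distribution of the parameters over the population is then not identified. We show that the proportion of individuals in each Markov equivalence class is nevertheless identified, as is the distribution of the data within each class, provided that the parameters lie in a compact set and the mechanisms are strongly faithful. The number of mechanisms may be infinite. Under ordinary faithfulness the conclusion fails completely.

We also locate the borderline of detectability in fixed dimension. Let the covariance matrices lie within distance $h\le h_0<1$ of the identity, the means be $O(h^{1/2})$, and the non-zero partial covariances be at least $\lambda$ in modulus. For large $h/\lambda$, the minimax error in the proportions lies between two rates $n^{-\gamma}$, with $\gamma=e^{-ch/\lambda}/\log(e/h)$, that differ only in the constant $c$. For fixed $h$ the borderline is therefore $\lambda\asymp1/\log\log n$. The accompanying confidence set covers all sufficiently prevalent classes at every sample size and eventually excludes all absent ones. For boundedly many classes of bounded-degree graphs with weak effects of a common order and no four-cycles, the sample size need grow only logarithmically with the number of variables.

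*Some key words:* confidence sets of models; effect heterogeneity; identifiability; Markov equivalence; mixtures of causal models; strong faithfulness.

## 1. Introduction

A population need not have a single causal explanation. An exposure may act on an outcome in some individuals, respond to it in others, and be unrelated to it in the rest. The scientific questions are then which explanations are in operation and how common each of them is.

Edgar and Battey (2026) raised this problem for confidence sets of Gaussian causal models, taking as the ideal a set that contains every model in the mixture. Their set assesses each candidate as though it had generated the whole sample. They studied its behaviour analytically for two components and by simulation for three, and left open the construction of confidence sets for the mixture itself.

One could instead fit a finite Gaussian mixture and read off the graphs of its components. That requires all individuals in a component to have exactly the same effects and variances, which is hard to maintain once even their graphs are allowed to differ. If the parameters vary freely, the approach breaks down, because different distributions of covariance matrices can produce the same observable distribution. Worse, a population in which everyone has a causal effect can be indistinguishable from one in which nobody does, with both populations faithful to their graphs.

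We show that, for parameters in a compact set, strong faithfulness removes the second difficulty although it leaves the first. If the non-zero partial covariances are bounded away from zero, by however small an amount, the observable distribution determines the prevalence of every Markov equivalence class. No labels, repeated measurements, interventions or common causal ordering are needed. For a single mechanism, strong faithfulness upgrades consistency to uniform consistency. In a heterogeneous population it changes what is identified.

In fixed dimension, the prevalences can be estimated at a polynomial rate that does not depend on the number of mechanisms. The exponent is governed by the ratio of heterogeneity to signal strength. Upper and lower bounds show that it decays exponentially in this ratio.

## 2. Related literature and contributions

For a single mechanism, Evans (2020) related the weakest distinguishable signal to the order of contact between models. Edgar and Battey (2026) transferred that analysis to confidence sets, and Wang, Kolar and Drton (2023) constructed confidence sets for causal orderings. Strong faithfulness is due to Zhang and Spirtes (2003). It is a substantive restriction, as Uhler et al. (2013) showed.

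Thiesson et al. (1998) fitted finite mixtures of directed acyclic graphs. Saeed, Panigrahi and Uhler (2020) and Varıcı et al. (2024) studied the conditional independences that survive mixing, which carry information about a union of the graphs. Mazaheri et al. (2023) recovered a common graph in the presence of boundedly many latent classes.

Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968), but the worst-case rates for their parameters deteriorate with the number $k$ of components. The rate is $n^{-1/(4k-2)}$ already for a scalar parameter (Heinrich and Kahn, 2018). Recent refinements include Nguyen et al. (2026) and, for component-specific covariances, arXiv:2612.49006. With continuously varying coefficients, Hoderlein, Holzmann and Meister (2017) and Masten (2018) established non-identification results for triangular and simultaneous systems.

The closest work in spirit is that of Aragam et al. (2020) and Tai and Aragam (2023), who separate nonparametric components by clustering a mixing distribution. In their settings the mixing distribution is itself identified. Here it is not, and separation of the components is not in general sufficient (Proposition 5.1). We know of no earlier result that identifies the prevalence of equivalence classes from single observations when coefficients and variances vary continuously.

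The analytical tools are classical. They are Pólya's representation of entire functions by Borel transforms (Boas, 1954, Ch. 5), a variant of partial inversion (Wermuth, Wiedenbeck and Cox, 2006), and the convolution cut-off functions of Hörmander (1983, §1.3). The lower bound uses moment matching, a standard device for mixtures (Wu and Yang, 2020).

## 3. Some initial insights in two variables

Take two variables with mean zero, and write

$$
H(t,x,y)=\begin{pmatrix}t+x&y\\ y&t-x\end{pmatrix}.
$$

Let $Q_{t,r}$ be the distribution of $H(t,x,y)$ when $(x,y)$ are two coordinates of a uniform point on the sphere of radius $r$ in $\mathbb R^3$. For $u=(\cos\varphi,\sin\varphi)^{\mathrm T}$, Archimedes' theorem gives

$$
u^{\mathrm T}Hu=t+x\cos2\varphi+y\sin2\varphi\ \sim\ \mathrm{Uniform}[t-r,t+r]. \tag{1}
$$

Compare two populations. In the first, an individual has covariance matrix $\Sigma=I+H$ with $H\sim Q_{0,1/4}$. In the second, $\Sigma=(1+t)I$ with $t$ uniform on $[-1/4,1/4]$. By (1), every linear combination of the observed variables has the same distribution in both, so the observable distributions coincide. Yet almost every individual in the first population has an edge between the variables, and no individual in the second has one. Ordinary faithfulness is therefore insufficient.

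Now add $1/2$ to the off-diagonal entries in both populations. The observable distributions still coincide, and both populations are strongly faithful. The covariance varies in the first and is constant in the second. Thus strong faithfulness does not identify the distribution of the parameters.

To see what it does identify, form a complex combination of the two variables. For a given individual,

$$
\mathbb E\,(Y_1+\mathrm iY_2)^{2r}=(2r-1)!!\,w^r,\qquad w=\sigma_{11}-\sigma_{22}+2\mathrm i\sigma_{12}.
$$

The population mean of every polynomial in $w$ is therefore identified. The variances affect only the real part of $w$.

Suppose that $\sigma_{12}$ is either zero or at least $\lambda$ in modulus, and that the variances are bounded. Then $w$ lies in one of three disjoint sets: a real segment, a rectangle above it, or a rectangle below it. Their union has connected complement. By Runge's theorem, the indicator of each set is a uniform limit of polynomials on the union. The proportions with positive, zero and negative covariance are thus identified.

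A Markov equivalence class is specified by many partial covariances at once, so marginal proportions are not enough. The general proof recovers the entire distribution of the data on each side of a gap. The separation can then be repeated.

## 4. Construction of confidence sets for mixtures

A *mechanism* is a pair $(m,\Sigma)$, with $m\in\mathbb R^d$, $d\ge2$ and $\Sigma$ positive definite. A *population* is a probability measure $\mu$ on mechanisms. Each of $n$ independent individuals draws a mechanism from $\mu$ and supplies one observation from $N(m,\Sigma)$. The observations have distribution $P_\mu$, with density

$$
f_\mu(y)=\int\phi_{m,\Sigma}(y)\,d\mu(m,\Sigma).
$$

The same notation is used for signed measures.

For distinct $i,j$ and a set $S$ containing neither, the partial covariance is

$$
\sigma_{ij\cdot S}=\sigma_{ij}-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Sj}.
$$

The *sign pattern* $s$ of a mechanism records whether each partial covariance is positive, zero or negative. Its *class* $g$ records only which of them are zero. For a mechanism that is Markov and faithful to a directed acyclic graph, the class determines, and is determined by, the Markov equivalence class of that graph. The same is true for maximal ancestral graphs.

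Write $\mu_s$ for the unnormalised restriction of $\mu$ to pattern $s$, and $\theta_g(\mu)$ for the prevalence of class $g$.

**Definition 4.1.** A mechanism is *$\lambda$-faithful* if each partial covariance is either zero or at least $\lambda$ in modulus. A population is *strongly faithful* if, for some $\lambda>0$, almost all its mechanisms are $\lambda$-faithful.

On compact sets, using partial correlations instead changes $\lambda$ by at most a constant factor. By continuity, the condition holds whenever the parameters of each graph range over a compact set of values faithful to that graph. An example is any mixture of the twelve three-variable models of Edgar and Battey (2026), with coefficient moduli and error variances bounded away from zero and infinity.

Fix $h_0\in(0,1)$ and $M\ge0$. For $0<\lambda\le h\le h_0$, let

$$
\Theta_h=\{(m,\Sigma):\ \|\Sigma-I\|\le h,\ |m|\le Mh^{1/2}\},
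$$

where $\|\cdot\|$ is the operator norm. Let $\Theta_{h,\lambda}$ consist of the $\lambda$-faithful members of $\Theta_h$, and let $\mathcal P_{h,\lambda}$ be the set of all populations on $\Theta_{h,\lambda}$. The parameter $h$ bounds the heterogeneity. After a common change of units, any compact set of mechanisms lies in such a set $\Theta_h$.

For a finite signed measure $P$ on $\mathbb R^d$ with Fourier transform $\hat P$, put

$$
D(P)^2=\int|\hat P(t)|^2\phi_{0,I}(t)\,dt .
$$

This is the Gaussian kernel norm of Gretton et al. (2012). If $P_n$ is the empirical distribution, then $\mathbb E\,D(P_n-P_\mu)^2\le1/n$. Changing one observation changes $D(P_n-P_\mu)$ by at most $2/n$. The bounded-differences inequality therefore gives

$$
\mathrm{pr}\{D(P_n-P_\mu)\le r_n\}\ge1-\alpha,\qquad r_n=\frac{1+\{2\log(1/\alpha)\}^{1/2}}{n^{1/2}}. \tag{2}
$$

Given a prevalence $\theta_*>0$ of scientific interest, define

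$$
\mathcal M=\{g:\ \theta_g(\mu')\ge\theta_*\text{ for some }\mu'\in\mathcal P_{h,\lambda}\text{ with }D(P_n-P_{\mu'})\le r_n\}. \tag{3}
$$

Inverting a neighbourhood of the empirical distribution is a familiar device; see, for example, Ignatiadis and Wager (2022). Coverage follows at once from (2). The issue, in view of §3, is whether $\mathcal M$ excludes the classes that are absent.

## 5. Identification and the borderline of detectability

### 5.1 Identification and properties of the confidence set

**Theorem 5.1.** Let $\mu$ and $\mu'$ be compactly supported, strongly faithful populations. If $P_\mu=P_{\mu'}$, then $f_{\mu_s}=f_{\mu'_s}$ for every sign pattern $s$. In particular, the prevalence of every class is identified, as is the distribution of the observations within each class that is present.

**Remark 5.1.** Suppose that an equivalence class of directed acyclic graphs determines the parent set $S$ of variable $i$. The total effect of $i$ on $j\notin S$ is then $\sigma_{ij\cdot S}/\sigma_{ii\cdot S}$. Within such a class, Theorem 5.1 identifies the proportions of individuals for whom this effect is positive, zero and negative.

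**Remark 5.2.** The mean $m$ may depend arbitrarily on $\Sigma$. The theorem therefore accommodates bounded additive confounders of any distribution, independent of the Gaussian errors given the mechanism.

Theorem 5.1 follows from a stability inequality. In the rest of this section, $C$ denotes constants depending only on $d$, $h_0$ and $M$.

**Theorem 5.2.** Let $0<\lambda\le h\le h_0$. Every signed measure $\nu$ on $\Theta_{h,\lambda}$ of total variation at most $2$ satisfies

$$
\sum_s\|f_{\nu_s}\|_1\le C\,D(P_\nu)^{\gamma},\qquad\gamma=\frac{e^{-Ch/\lambda}}{\log(e/h)}. \tag{4}
$$

The main application is to $\nu=\mu-\mu'$. If a proportion at most $\epsilon$ of each population violates the assumptions, discarding those individuals shows that (4) still holds with $D(P_\nu)+\epsilon$ in place of $D(P_\nu)$.

**Corollary 5.1.** Let $\mu\in\mathcal P_{h,\lambda}$. For every $n$, with probability at least $1-\alpha$,

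$$
\{g:\theta_g(\mu)\ge\theta_*\}\ \subseteq\ \mathcal M\ \subseteq\ \{g:\theta_g(\mu)\ge\theta_*-Cr_n^\gamma\}.
$$

With the choice $\theta_*=2Cr_n^\gamma$, and for $n$ large enough, $\mathcal M$ thus consists of exactly the classes in operation, with probability at least $1-\alpha$.

### 5.2 Heterogeneity relative to signal strength

The exponent in (4) becomes very small when $h/\lambda$ is large. This cannot be avoided. Define the minimax error

$$
R_n(h,\lambda)=\inf_{\hat\theta}\ \sup_{\mu\in\mathcal P_{h,\lambda}}\mathbb E\sum_g|\hat\theta_g-\theta_g(\mu)|.
$$

**Theorem 5.3.** For all $n\ge1$ and $0<\lambda\le h\le h_0$,

$$
R_n(h,\lambda)\le Cn^{-\gamma_-},\qquad\gamma_-=\frac{e^{-Ch/\lambda}}{\log(e/h)}.
$$

If $h/\lambda\ge120$, then also

$$
R_n(h,\lambda)\ge\tfrac1{13}\,n^{-\gamma_+},\qquad\gamma_+=\frac{e^{1-h/(120\lambda)}}{\log(e/h)}.
$$

The lower bound holds even if all means are zero and every graph has at most one edge.

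**Corollary 5.2.** Fix $d$, $h$ and $M$. There are constants $c_1,c_2>0$ such that the following hold as $n\to\infty$.

1. If $c_2/\log\log n\le\lambda_n\le h$, then $R_n(h,\lambda_n)\to0$.
2. If $\lambda_n\le c_1/\log\log n$, there are two sequences of populations in $\mathcal P_{h,\lambda_n}$ whose samples have total variation distance tending to zero. In one, nobody has an edge. In the other, more than 99% of individuals have an edge between the first two variables.

The picture is different when heterogeneity shrinks with the signal. If $h/\lambda$ stays bounded as $\lambda\to0$, Theorem 5.3 shows that a sample size polynomial in $1/\lambda$ attains any fixed accuracy, however many mechanisms are mixed.

### 5.3 The role of local geometry

Theorem 5.1 depends on the shape of conditional independence constraints. The derivative of $\sigma_{ij\cdot S}$ in direction $H$ is $u^{\mathrm T}Hv$, where $u$ and $v$ are the coefficient vectors of the residuals of $Y_i$ and $Y_j$ on $Y_S$. The normal to the constraint is therefore $(uv^{\mathrm T}+vu^{\mathrm T})/2$, which has one positive and one negative eigenvalue. The sign of a constraint whose normal has more eigenvalues of either sign cannot be treated in the same way.

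**Proposition 5.1.** Let $\Psi$ be a real function that vanishes at a positive definite $\Sigma_0$ and is continuously differentiable near it, with derivative $H\mapsto\mathrm{tr}(UH)$ at $\Sigma_0$. Suppose that the symmetric matrix $U$ has at least two positive eigenvalues. Then every neighbourhood of $\Sigma_0$ supports two mean-zero populations such that:

1. their observable distributions coincide;
2. $|\Psi|$ is bounded away from zero on both;
3. the prevalence of $\{\Psi>0\}$ is $1$ in the first and $1/2$ in the second.

Two negative eigenvalues are covered by changing the sign of $\Psi$.

## 6. Weak effects in many variables

In a large connected graph, covariances decay along paths, so Definition 4.1 cannot be expected to hold with a fixed $\lambda$. The argument needs a gap only in the quantities used to distinguish the graphs. Near the point of total independence, the geometry described by Evans (2020) supplies such gaps. Effects of size $a$ give covariances of order $a$ across edges, and of order $a^2$ across unshielded non-colliders.

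Fix $K\ge1$ and an integer $k\ge1$. Consider populations of linear Gaussian models on directed acyclic graphs in which:

* every skeleton has degree at most $K$ and no cycle of length four;
* edge coefficients have modulus in $[a,Ka]$, error variances lie in $[1/2,3/2]$, and means lie in $[-K,K]$;
* at most $k$ Markov equivalence classes are present.

Within these limits, all parameters and signs may vary arbitrarily between individuals. Here $\theta_g$ denotes the prevalence of the Markov equivalence class $g$. No faithfulness condition is imposed.

**Theorem 6.1.** There are $a_0,C>0$, depending only on $K$ and $k$, with the following property. For $0<a\le a_0$, all $d\ge2$ and all $n$, there is an estimator such that, for every population above and every $\alpha\in(0,1)$,

$$
\sum_g|\hat\theta_g-\theta_g|\le C\left\{\frac{\log(d/\alpha)}n\right\}^{\gamma},\qquad\gamma=e^{-C/a^2},
$$

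with probability at least $1-\alpha$. If the error variances are further known to lie within $Ka^2$ of one, and the means within $Ka$ of zero, the same holds with $\gamma=\{\log(1/a)\}^{-C}$.

The second case includes standardised variables, after enlarging $K$ if necessary. In that case $\exp[\{\log(1/a)\}^{C'}]\log d$ observations attain any fixed accuracy, for a constant $C'$ that depends also on the accuracy and on $\alpha$.

## 7. Concluding discussion

The results distinguish two questions that finite mixture models answer together: what the individual parameters are, and which causal explanations they represent. For compactly supported, strongly faithful Gaussian populations, single observations settle the second question at the population level, although they cannot settle the first.

These are statements about information. The estimators minimise a distance over a large set of populations, and no claim is made about their computational cost. Theorem 5.3 also shows that any method needs enormous samples when heterogeneity greatly exceeds the weakest dependence.

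Several questions remain. The constants in the two exponents of Theorem 5.3 do not match, and the upper one depends on $d$. The lower bound concerns adjacency, so it does not determine the best rate for orientation when the skeleton is known. We also do not know whether a gap in only those partial covariances associated with edges and unshielded triples would suffice for Theorem 5.1.

## Appendix A. Proofs for Section 5

### A.1 Preliminary lemmas

Positive constants $c,C$ may change from line to line. They depend only on $d$, $h_0$, $M$ and any constants in the hypotheses. They never depend on $h,\lambda,\delta,\eta,\varrho$ or $\tau$.

Write $m=h^{1/2}b$ and $\Sigma=I+hE$. For a signed measure $\nu$ on pairs $(b,E)$, define the entire function

$$
G_\nu(z)=\int\exp\bigl(b^{\mathrm T}z+\tfrac12z^{\mathrm T}Ez\bigr)\,d\nu,\qquad z\in\mathbb C^d.
$$

For $\nu$ on $\Theta_h$,

$$
G_\nu(h^{1/2}z)=e^{-z^{\mathrm T}z/2}\int e^{z^{\mathrm T}y}f_\nu(y)\,dy. \tag{5}
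$$

Call $\nu$ *bounded* if its total variation is at most $C$ and $|b|,\|E\|\le C$ on its support. For $0<\delta\le1$, call an entire function $F$ *$\delta$-small* if $|F(z)|\le C\delta e^{C|z|^2}$ for all $z$. If $\nu$ is bounded, then $G_\nu$ is $1$-small.

Two facts are used repeatedly. First, a non-negative quantity bounded by both $A$ and $B$ is bounded by $A^tB^{1-t}$ for $0\le t\le1$. We call this *interpolating* the two bounds.

The second is Hadamard's three-circles theorem. Let $F$ be holomorphic and bounded by $A$ on a complex ball of radius $2r$. If it is bounded by $\delta A$ on the concentric ball of radius $r_0\le r$, then on the ball of radius $r$,

$$
|F|\le\delta^tA,\qquad t=\frac{\log2}{\log(2r/r_0)}. \tag{6}
$$

In several variables this follows by restriction to complex lines through the centre.

**Lemma A.1.** Let $0<\varrho\le1$. If $F$ is $1$-small and $z\mapsto F(\varrho^{1/2}z)$ is $\delta$-small, then $F$ is $\delta^{c/\log(e/\varrho)}$-small.

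*Proof.* For each $z$, apply (6) to $\zeta\mapsto F(\zeta z)$, with $r_0=\varrho^{1/2}$, $r=1$ and $A=Ce^{C|z|^2}$. ∎

**Lemma A.2.** Let $\nu$ be a signed measure on $\Theta_h$ of total variation at most $2$.

1. If $D(P_\nu)\le\delta\le1$, then $G_\nu$ is $\delta^{c/\log(e/h)}$-small.
2. If $G_\nu$ is $\delta$-small, then $\|f_\nu\|_1\le C\delta^c$.

*Proof.* The bounds defining $\Theta_h$ give

$$
|f_\nu(y)|\le Ce^{-c|y|^2},\qquad|\hat P_\nu(t)|\le2e^{-c|t|^2}. \tag{7}
$$

We first show that $\|\hat P_\nu\|_1\le C\delta^c$ under either hypothesis. Write $\phi=\phi_{0,I}$. In case 1, Hölder's inequality gives

$$
\|\hat P_\nu\|_1\le D(P_\nu)^{2x}\Bigl\{\int|\hat P_\nu|^{(1-2x)/(1-x)}\phi^{-x/(1-x)}\Bigr\}^{1-x}.
$$

By (7), the integral is bounded if $x>0$ is a small enough constant. In case 2, (5) gives $|\hat P_\nu(t)|\le C\delta e^{C|t|^2}$. Interpolate this with (7), giving it a small constant weight, and integrate.

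Fourier inversion now gives $|f_\nu|\le C\delta^c$. Interpolation with (7) improves this to $|f_\nu(y)|\le C\delta^ce^{-c|y|^2}$, which proves statement 2. By (5), the same bound makes $z\mapsto G_\nu(h^{1/2}z)$ $\delta^c$-small. Lemma A.1 then proves statement 1. ∎

The next lemma is a quantitative form of the argument in §3, extended to allow non-zero means.

**Lemma A.3.** Let $\nu_\pm$ be signed measures of total variation at most $C$ on $\{(\beta,w)\in\mathbb C^2:|\beta|,|w|\le C\}$. Suppose that $\pm(\operatorname{Im}w-\tau)\ge\eta$ on the support of $\nu_\pm$, where $\tau$ is real and $0<\eta\le1$. Put

$$
F_\pm(\zeta)=\int e^{\beta\zeta+w\zeta^2}\,d\nu_\pm .
$$

If $F=F_++F_-$ is $\delta$-small, then $F_+$ is $\delta^t$-small with $t=e^{-C/\eta}$.

*Proof.* We may assume $|\tau|\le C$, since otherwise one of the two measures vanishes. Write $\nu=\nu_++\nu_-$ and $F(\zeta)=\sum_r\alpha_r\zeta^r$. For $l=0,1$, define the Borel transforms

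$$
B_l(p)=\sum_{j\ge0}\alpha_{2j+l}\,j!\,p^{-j-1}.
$$

Cauchy's estimate on $|\zeta|=(j+1)^{1/2}$ gives $|\alpha_{2j+l}|\,j!\le\delta C^{j+1}$. Hence $|B_l(p)|\le C\delta$ outside a disc of constant radius.

Expanding the exponentials and summing the binomial series shows that, for large $|p|$,

$$
B_l(p)=\int\sum_{j\ge0}\frac{\beta^{2j+l}\,j!}{(2j+l)!\,(p-w)^{j+1}}\,d\nu . \tag{8}
$$

Since $j!/(2j+l)!\le1/j!$, this formula continues $B_l$ holomorphically off the support of $w$. It also gives $|B_l(p)|\le e^{C/\eta}$ on the strip $|\operatorname{Im}p-\tau|\le\eta/2$.

Let $\Gamma$ be the positively oriented boundary of the half-disc

$$
\{p:\ |p-\mathrm i\tau|\le R,\ \operatorname{Im}p\ge\tau\}.
$$

Choose the constant $R$ so large that $\Gamma$ encloses all values of $w$ under $\nu_+$, and that $|B_l|\le C\delta$ within distance one of the arc.

Starting at one end, move along the diameter in steps of length $\eta/8$. At each step apply (6) with $r_0=\eta/8$ and $r=\eta/4$. Each step halves the exponent of $\delta$, and there are at most $C/\eta$ steps. Therefore

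$$
|B_l|\le e^{C/\eta}\delta^{t'}\quad\text{on }\Gamma,\qquad t'=e^{-C/\eta}.
$$

The contour encloses no value of $w$ under $\nu_-$. Taking residues in (8) thus gives

$$
F_+(\zeta)=\frac1{2\pi\mathrm i}\oint_\Gamma e^{p\zeta^2}\{B_0(p)+\zeta B_1(p)\}\,dp .
$$

It follows that $|F_+(\zeta)|\le e^{C/\eta}\delta^{t'}e^{C|\zeta|^2}$. Interpolate this bound, with weight $\eta$, against $|F_+(\zeta)|\le Ce^{C|\zeta|^2}$. The factor $e^{C/\eta}$ becomes a constant, and the exponent of $\delta$ becomes $\eta t'\ge e^{-C/\eta}$. ∎

**Lemma A.4.** Let $\nu=\nu_++\nu_-$ with $\nu_\pm$ bounded, let $i\ne j$, and let $0<\eta\le\varrho\le1$. Suppose that, on the support of $\nu_\pm$,

$$
\pm(E_{ij}-\tau)\ge\eta,\qquad|E_{ii}-E_{jj}|+|E_{ij}|+b_i^2+b_j^2\le C\varrho .
$$

If $G_\nu$ is $\delta$-small, then $G_{\nu_+}$ and $G_{\nu_-}$ are $\delta^t$-small, with

$$
t=\frac{e^{-C\varrho/\eta}}{\log^2(e/\eta)}.
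$$

The second hypothesis is automatic when $\varrho=1$.

*Proof.* Let $z_0=e_i+\mathrm ie_j$, where $e_i,e_j$ are coordinate vectors. Then

$$
\tfrac12z_0^{\mathrm T}Ez_0=\tfrac12(E_{ii}-E_{jj})+\mathrm iE_{ij}.
$$

For complex $z$ with $|z-z_0|\le c\eta$, put $\beta=b^{\mathrm T}z/\varrho^{1/2}$ and $w=z^{\mathrm T}Ez/(2\varrho)$. If $c$ is small enough, then on the support of $\nu_\pm$,

$$
|\beta|,|w|\le C,\qquad\pm(\operatorname{Im}w-\tau/\varrho)\ge\eta/(2\varrho).
$$

The function $F(\zeta)=G_\nu(\zeta z/\varrho^{1/2})=\int e^{\beta\zeta+w\zeta^2}d\nu$ is $1$-small. By Lemma A.1 it is $\delta^{c/\log(e/\varrho)}$-small. Lemma A.3 then gives

$$
|G_{\nu_+}(xz)|\le C\delta^{t'}e^{Cx^2}\qquad(x\ge0,\ |z-z_0|\le c\eta),
$$

with $t'=e^{-C\varrho/\eta}/\log(e/\varrho)$.

For each $x$, apply (6) to $z\mapsto G_{\nu_+}(xz)$, with centre $z_0$, $r_0=c\eta$, $r=3$ and $A=Ce^{Cx^2}$. The ball of radius $3$ about $z_0$ contains the unit sphere, so the assertion for $\nu_+$ follows. Subtraction gives the assertion for $\nu_-$. ∎

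Partial covariances are reduced to this case by an invertible Gaussian transform.

**Lemma A.5.** Let $\nu=\nu_++\nu_-$, where $\nu_\pm$ are bounded signed measures on $\Theta_h$. Suppose that $\pm(\sigma_{ij\cdot S}/h-\tau)\ge\eta$ on the support of $\nu_\pm$, with $0<\eta\le1$. If $G_\nu$ is $\delta$-small, then $G_{\nu_+}$ and $G_{\nu_-}$ are $\delta^t$-small with $t=e^{-C/\eta}$.

*Proof.* Let $W$ have independent standard normal entries in the coordinates $S$, and zeros elsewhere. Define

$$
(TF)(z)=\mathbb E\,F(z+\mathrm ih^{1/2}W),\qquad(T'F)(z)=\mathbb E\,F(z+h^{1/2}W).
$$

Consider $F(z)=\exp(b^{\mathrm T}z+z^{\mathrm T}Ez/2)$, and put $v=(b+Ez)_S$. Gaussian integration gives

$$
(TF)(z)=F(z)\,(\det\Sigma_{SS})^{-1/2}\exp\bigl(-\tfrac h2v^{\mathrm T}\Sigma_{SS}^{-1}v\bigr). \tag{9}
$$

This is a bounded positive multiple of $\exp(\tilde b^{\mathrm T}z+z^{\mathrm T}\tilde Ez/2)$, where

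$$
\tilde b=b-hE_{\cdot S}\Sigma_{SS}^{-1}b_S,\qquad\tilde E=E-hE_{\cdot S}\Sigma_{SS}^{-1}E_{S\cdot}.
$$

These parameters are real and bounded, and

$$
\tilde E_{ij}=\sigma_{ij\cdot S}/h .
$$

Thus $TG_{\nu_\pm}=G_{\tilde\nu_\pm}$ for bounded measures $\tilde\nu_\pm$ that satisfy the support conditions of Lemma A.4 with $\varrho=1$.

We also have $I-h\tilde E_{SS}=\Sigma_{SS}^{-1}$ and $(\tilde b+\tilde Ez)_S=\Sigma_{SS}^{-1}v$. A second Gaussian integration shows that $T'$ multiplies (9) by

$$
(\det\Sigma_{SS})^{1/2}\exp\bigl(\tfrac h2v^{\mathrm T}\Sigma_{SS}^{-1}v\bigr).
$$

Hence $T'TF=F$.

It remains to check that both transforms preserve smallness. The quadratic forms in $W$ in the two exponents have matrices $I-\Sigma_{SS}$ and $I-\Sigma_{SS}^{-1}$. Both have largest eigenvalue at most $h_0$. Absorbing the terms linear in $W$, we obtain

$$
|G_\nu(z+\mathrm ih^{1/2}W)|+|G_{\tilde\nu_+}(z+h^{1/2}W)|\le C\exp\bigl\{C|z|^2+\tfrac14(1+h_0)|W|^2\bigr\}. \tag{10}
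$$

The same bound holds for the integrands defining these functions, which justifies interchanging the integrals.

If either function is $\delta'$-small, its term in (10) is also at most $C\delta'e^{C|z|^2+C|W|^2}$. Since $(1+h_0)/4<1/2$, interpolating with a small constant weight on this last bound keeps the coefficient of $|W|^2$ below $1/2$. Taking expectations shows that the transformed function is $(\delta')^c$-small.

Consequently $TG_\nu$ is $\delta^c$-small. Lemma A.4 makes $G_{\tilde\nu_+}$ $\delta^t$-small with $t=e^{-C/\eta}$. The same then holds, with a larger $C$, for $G_{\nu_+}=T'G_{\tilde\nu_+}$, and by subtraction for $G_{\nu_-}$. ∎

The last lemma provides the populations for the lower bounds.

**Lemma A.6.** Suppose that $\kappa=h/\lambda\ge120$. For an integer $L\ge1$, put $N=\lfloor Le^{\kappa/120-1}\rfloor$. There are mean-zero populations $\mu_0,\mu_1\in\mathcal P_{h,\lambda}$ with

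$$
\|f_{\mu_0}-f_{\mu_1}\|_1\le3(h/e)^{2N+2}. \tag{11}
$$

Under $\mu_0$ every graph is empty. Under $\mu_1$ a proportion at least $e^{2-2L}/1.01$ has the single edge $1\to2$, and the remaining graphs are empty.

*Proof.* It suffices to take $d=2$, since further variables can be independent standard normal.

Let $\chi$ be the convolution of the uniform distributions on $[-\ell_j,\ell_j]$ for $j=1,\dots,N$, where

$$
\ell_j=\frac{30\lambda}{\max(j,L)}.
$$

Its support lies in $[-h/4,h/4]$, because $\sum_j\ell_j\le30\lambda\{1+\log(N/L)\}\le h/4$.

The derivative of the $j$th uniform density is a signed measure of total variation $1/\ell_j$. For $1\le j\le N$, differentiating the first $j$ factors shows that $\chi^{(j)}$ is a signed measure of mass zero, with total variation

$$
\|\chi^{(j)}\|\le\prod_{r\le j}\ell_r^{-1}\le e^Lj!\,(30\lambda)^{-j}.
$$

Define a signed measure of mass one on pairs $(x_1,x_2)$ by

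$$
q=\sum_{j=0}^N\frac{(2\lambda)^{2j}}{(2j)!}\,\chi^{(j)}\otimes\chi^{(j)},
$$

and let $q=q_+-q_-$ be its Jordan decomposition. The term $j=0$ is positive and the others have mass zero. Since $4^j(j!)^2/(2j)!\le2j$ for $j\ge1$, the mass $\rho$ of $q_-$ satisfies

$$
\rho\le e^{2L}\sum_{j\ge1}j\,900^{-j}\le e^{2L-2}/100 .
$$

Regard $q_\pm$ as measures on the matrices $\mathrm{diag}(1+x_1,1+x_2)$. Let $\pi$ be the population with variances $1+x_1$ and $1+x_2$, where $(x_1,x_2)\sim\chi\otimes\chi$, and with covariance $\pm\lambda$ according to an independent fair sign. Set

$$
\mu_0=\frac{q_+}{1+\rho},\qquad\mu_1=\frac{\pi+q_-}{1+\rho}.
$$

Both populations are $\lambda$-faithful, and $\|\Sigma-I\|\le h/4+\lambda\le h/e$ on their supports. The edge has prevalence $1/(1+\rho)\ge e^{2-2L}/1.01$ under $\mu_1$.

Let $\Lambda$ be the moment generating function of $\chi$. Then

$$
\int e^{z^{\mathrm T}(\Sigma-I)z/2}\,d(\pi-q)=\Lambda\bigl(\tfrac12z_1^2\bigr)\Lambda\bigl(\tfrac12z_2^2\bigr)\Bigl\{\cosh(\lambda z_1z_2)-\sum_{j=0}^N\frac{(\lambda z_1z_2)^{2j}}{(2j)!}\Bigr\}.
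$$

The left side generates the Hermite moments of $(1+\rho)(f_{\mu_1}-f_{\mu_0})$. The right side has no terms of degree below $4N+4$. Those moments therefore vanish.

Write $\phi=\phi_{0,I}$ and expand $\phi_{0,\Sigma}/\phi=\sum_{r\ge0}\psi_r$ in $L^2(\phi)$, where $\psi_r$ is the Hermite component of degree $2r$. This component is homogeneous of degree $r$ in $\Sigma-I$. A Gaussian integral gives

$$
\sum_{r\ge0}u^{2r}\|\psi_r\|^2_{L^2(\phi)}=\det\{I-u^2(\Sigma-I)^2\}^{-1/2}\qquad(|u|\le1).
$$

In two dimensions, the coefficients on the right are dominated by those of $\{1-u^2(h/e)^2\}^{-1}$. Since only $r\ge2N+2$ contributes to the difference of the two mixtures, the Cauchy–Schwarz and Minkowski inequalities give

$$
\|f_{\mu_1}-f_{\mu_0}\|_1\le2\Bigl\{\sum_{r\ge2N+2}(h/e)^{2r}\Bigr\}^{1/2}.
$$

This implies (11). ∎

### A.2 Proofs of main results

*Proof of Theorem 5.2.* The assertion is trivial if $D(P_\nu)\ge1$. Otherwise take any $\delta\in(D(P_\nu),1]$. By Lemma A.2, $G_\nu$ is $\delta^{c/\log(e/h)}$-small.

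Fix a sign pattern $s$. Restrict $\nu$ successively to the appropriate sides of the surfaces $\sigma_{ij\cdot S}=\pm\lambda/2$. Every restriction remains supported on $\Theta_{h,\lambda}$, so Lemma A.5 applies at each step with $\eta=\lambda/(2h)$.

After at most $d(d-1)2^{d-2}$ steps we reach $\nu_s$. Each step multiplies the exponent of $\delta$ by $e^{-Ch/\lambda}$. Thus $G_{\nu_s}$ is $\delta^\gamma$-small, with $\gamma$ of the form in (4). Apply the second part of Lemma A.2, sum over the finitely many patterns, and let $\delta$ decrease to $D(P_\nu)$. ∎

*Proof of Theorem 5.1.* Rescale the observations by a common factor so that all eigenvalues of $\Sigma$ on both supports are at most one. By compactness, both populations then belong to $\mathcal P_{h,\lambda}$ for some $h=h_0<1$, $M<\infty$ and $0<\lambda\le h$. Apply Theorem 5.2 to $\nu=\mu-\mu'$, for which $D(P_\nu)=0$. The statements about classes follow by summing over their sign patterns and integrating. ∎

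*Proof of Corollary 5.1.* On the event in (2), the true population is among those allowed in (3). This gives the first inclusion. Every allowed $\mu'$ satisfies $D(P_{\mu'}-P_\mu)\le2r_n$, so Theorem 5.2 gives the second. ∎

*Proof of Theorem 5.3.* Choose $\hat\mu\in\mathcal P_{h,\lambda}$ to minimise $D(P_n-P_{\hat\mu})$ to within $n^{-1/2}$. Selecting it from a countable dense subset makes it measurable. Then

$$
\mathbb E\,D(P_{\hat\mu}-P_\mu)\le3n^{-1/2}.
$$

Theorem 5.2 and Jensen's inequality give the upper bound for $\hat\theta=\theta(\hat\mu)$.

For the lower bound, apply Lemma A.6 with $L=\lceil\gamma_+\log(3n)/2\rceil$. Then

$$
(2N+2)\log(e/h)\ge2L/\gamma_+\ge\log(3n).
$$

By (11), $\|f_{\mu_0}-f_{\mu_1}\|_1\le1/n$, so the two samples have total variation distance at most $1/2$. As $\gamma_+\le1$, the prevalences of the edge differ by at least

$$
\Delta=(3n)^{-\gamma_+}/1.01\ge n^{-\gamma_+}/3.03 .
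$$

The errors of any estimate relative to these two values sum to at least $\Delta$. Integrating against the minimum of the two sample densities shows that one of the two risks is at least $\Delta/4$. ∎

*Proof of Corollary 5.2.* Take $c_2=2Ch$, with $C$ the constant in $\gamma_-$. Then $\gamma_-\log n\ge(\log n)^{1/2}/\log(e/h)\to\infty$, which proves statement 1.

For statement 2, take $c_1=h/240$ and apply Lemma A.6 with $L=1$. The edge has prevalence at least $1/1.01>0.99$ under $\mu_1$. Also $N+1\ge(\log n)^2/e$, so $n$ times the bound in (11) tends to zero. ∎

*Proof of Proposition 5.1.* Choose a $d\times2$ matrix $V$ with $V^{\mathrm T}UV=I$. For small $\epsilon>0$, put $\Sigma=\Sigma_0+\epsilon VHV^{\mathrm T}$. Let $H$ have distribution $Q_{1,4}$ in the first population, and $\frac12Q_{-1,2}+\frac12Q_{3,2}$ in the second.

By (1), $u^{\mathrm T}Hu$ is uniform on $[-3,5]$ in both populations, for every unit vector $u$. The observable distributions therefore coincide. Uniformly on the two supports,

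$$
\Psi(\Sigma)=\epsilon\,\mathrm{tr}(H)+o(\epsilon)=2\epsilon t+o(\epsilon).
$$

In the first population $t=1$. In the second, $t$ equals $-1$ or $3$ with equal probability. The remaining assertions follow. ∎

## Appendix B. Proof for Section 6

*Proof of Theorem 6.1.* Constants now depend only on $K$ and $k$. Let $B$ be the coefficient matrix of an individual, and $\Omega$ the diagonal matrix of error variances. The absolute row and column sums of $B$ are at most $K^2a$, so $\|B\|\le K^2a$. Uniformly in $d$, and in operator norm,

$$
\Sigma=\Omega+(B\Omega+\Omega B^{\mathrm T})+\{B^2\Omega+B\Omega B^{\mathrm T}+\Omega(B^{\mathrm T})^2\}+O(a^3).
$$

The $(i,j)$ entry of the term in braces is a sum over the common neighbours of $i$ and $j$ that are non-colliders. There is at most one common neighbour, because the skeleton has no four-cycle. For $a\le a_0$, each pair therefore has one of three types:

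1. It is adjacent, and $|\sigma_{ij}|\ge a/3$.
2. It is non-adjacent with a non-collider as common neighbour, and $a^2/3\le|\sigma_{ij}|\le Ca^2$.
3. It is neither of these, and $|\sigma_{ij}|\le Ca^3$.

Two directed acyclic graphs are Markov equivalent if and only if they have the same skeleton and unshielded colliders (Verma and Pearl, 1990). Thus they are equivalent if and only if every pair has the same type in both.

Let $D_*(P)$ be the maximum of $D$ over the margins of $P$ on $\min(4k,d)$ variables. Choose $\hat\mu$, among the permitted populations, to minimise $D_*(P_n-P_{\hat\mu})$ to within $n^{-1/2}$, and put $\hat\theta=\theta(\hat\mu)$. By (2) and a union bound, with probability at least $1-\alpha$,

$$
D_*(P_{\hat\mu}-P_\mu)\le\delta:=C\{\log(d/\alpha)/n\}^{1/2}.
$$

Work on this event. We may assume $\delta\le1$, since the conclusion is otherwise trivial.

At most $2k$ classes occur in $\mu$ or $\hat\mu$. Any one of them, say $g$, is distinguished from the others by the types of at most $2k-1$ pairs. Choose a set of $\min(4k,d)$ variables containing those pairs, and let $\nu$ be the image of $\hat\mu-\mu$ on the mechanisms of that margin. Its dimension is bounded, and its support lies in $\Theta_{3/4}$ with bounded $M$. By Lemma A.2, $G_\nu$ is $\delta^c$-small.

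For each chosen pair, split $\nu$ at $\sigma_{ij}=\pm a/6$. If the pair is non-adjacent in $g$, split the non-adjacent part further at $\sigma_{ij}=\pm a^2/6$. Lemma A.4 applies at every step with $\varrho=1$ and $\eta=ca^2$. After boundedly many steps, the part of $\nu$ having the types of $g$ is a sum of boundedly many pieces. Each has a $\delta^\gamma$-small generating function, with $\gamma=e^{-C/a^2}$. Evaluation at $z=0$ gives

$$
|\hat\theta_g-\theta_g|\le C\delta^\gamma .
$$

Summing over the at most $2k$ classes, and enlarging $C$, proves the first assertion.

Under the additional assumptions, minimise over the correspondingly smaller set of populations, and take $h=Ca$ and $h_0=1/2$. Lemma A.2 contributes a factor $c/\log(1/a)$ to the exponent. The splits at $\pm a/6$ now have $\eta=c$ and $\varrho=1$, and each contributes a constant factor.

On the part where $i$ and $j$ are non-adjacent,

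$$
|E_{ii}-E_{jj}|+|E_{ij}|+b_i^2+b_j^2\le Ca .
$$

The splits at $\pm a^2/6$ can therefore use $\varrho=a$ and $\eta=ca$. By Lemma A.4, each contributes a factor $c/\log^2(1/a)$. There are boundedly many splits, so the final exponent is at least $\{\log(1/a)\}^{-C}$. ∎

## References

Aragam, B., Dan, C., Xing, E. P. and Ravikumar, P. (2020). Identifiability of nonparametric mixture models and Bayes optimal clustering. *Ann. Statist.* 48.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Edgar, C. and Battey, H. (2026). On inferential equivalence classes of causal models. arXiv:2608.08327.

Evans, R. J. (2020). Model selection and local geometry. *Ann. Statist.* 48.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* 13.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

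Hoderlein, S., Holzmann, H. and Meister, A. (2017). The triangular model with random coefficients. *J. Econometrics* 201.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117.

Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Rev. Econ. Stud.* 85.

Mazaheri, B., Gordon, S., Rabani, Y. and Schulman, L. (2023). Causal discovery under latent class confounding. arXiv:2311.07454.

*Minimax Wasserstein rates for Gaussian mixtures with component-specific covariances*. Preprint, arXiv:2612.49006.

Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

Saeed, B., Panigrahi, S. and Uhler, C. (2020). Causal structure discovery from distributions arising from mixtures of DAGs. *Proc. ICML*.

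Tai, W. M. and Aragam, B. (2023). Tight bounds on the hardness of learning simple nonparametric mixtures. *Proc. COLT*.

Thiesson, B., Meek, C., Chickering, D. M. and Heckerman, D. (1998). Learning mixtures of DAG models. *Proc. UAI*.

Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41.

Varıcı, B., Katz-Rogozhnikov, D., Wei, D., Sattigeri, P. and Tajer, A. (2024). Separability analysis for causal discovery in mixture of DAGs. *Trans. Mach. Learn. Res.*

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *Proc. UAI*.

Wang, Y. S., Kolar, M. and Drton, M. (2023). Confidence sets for causal orderings. arXiv:2305.14506.

Wermuth, N., Wiedenbeck, M. and Cox, D. R. (2006). Partial inversion for linear systems and partial closure of independence graphs. *BIT Numer. Math.* 46.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

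Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39.

Zhang, J. and Spirtes, P. (2003). Strong faithfulness and uniform consistency in causal inference. *Proc. UAI*.
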